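# How Far Can Customers Be Aggregated? Linear Aggregation in Distribution Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider single commodity distribution models with $K$ facilities, any number of customers, and all facility–customer links allowed. A *linear aggregation* replaces the assignment constraints by a smaller linear system whose solutions map affinely to feasible plans. Geoffrion's pro rata aggregation is the basic example. We ask how large the system must be if its error is to be at most $\varepsilon\le 1/20$ times the range of the transportation cost, simultaneously for all capacities and facility costs. With $L=\ln(1/\varepsilon)$, the worst-case size is $\exp\Theta(L+\sqrt{KL})$. The upper bound comes from overlapping customer zones and uses $\varepsilon^{-1}\exp O(\sqrt{KL})$ variables, whereas disjoint zones may have to number $(52\varepsilon)^{-(K-1)/2}$. For metric costs the same size gives relative error $\varepsilon$. In general metrics $K$ zones give a factor of 3, and every smaller constant factor requires a linear aggregation of size $\exp\Omega(\sqrt K)$ in the worst case.

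---

A distribution model is usually built once and solved many times, under changing capacities and facility costs. Geoffrion [9] showed how to bound, before any of these runs, the error caused by merging customers into zones. His aggregated model is a *restriction* of the original: each of its solutions converts, by a fixed linear formula, into a feasible plan of the same cost. He closed by asking for the tradeoff between size and guaranteed accuracy. Later work supplied further error bounds [17, 18] and an extensive theory for location problems [8]. Small linear restrictions have recently reappeared as reduced-order models of optimal transport [2].

This paper determines the worst-case tradeoff, up to a constant factor in the logarithm of the size, over *all* linear restrictions and with no geometric assumption on the costs. Partitioning the customers turns out to be far from optimal. For fixed $K$, overlapping zones reduce the exponent of $1/\varepsilon$ from at least $(K-1)/2$ to $1+o(1)$. For fixed small $\varepsilon$, they reduce the logarithm of the size from order at least $K$ to order $\sqrt K$, and no linear restriction does better.

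Much smaller summaries are known if only optimal *values* must be preserved. The coresets of [13] have size linear in the number of open facilities, times $\varepsilon^{-2}$ and the logarithm of the size of the metric space. Our lower bounds show that a summary that small cannot in general be made into a restriction with linear disaggregation.

The closest mathematical antecedent is the communication complexity of deciding whether two independent random subsets of $\{1,\dots,K\}$ are disjoint. The $\sqrt K$ phenomenon there is due to Babai, Frankl and Simon [1] and was sharpened in [4]. The expression $\sqrt{K\log(1/\varepsilon)}$ appears, for sets, in the work of Hunter, Milojević, Sudakov and Tomon [11]. Here we must find the minimum of $K$ sums of arbitrary real numbers, and only one of the two inputs is random. Rounding the numbers to $1/\varepsilon$ levels and using the results for sets would put $\sqrt{K/\varepsilon}$ in the exponent, so a different construction is needed.

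## 1. Main Results

There are $K\ge2$ facilities, indexed by $k$, and $n$ customers, indexed by $l$. Customer $l$ has demand $q_l>0$ and can be served from any facility $k$ at a finite unit cost $c_{kl}$. Put

$$Y=\Big\{y\ge 0:\ \sum_k y_{kl}=1\text{ for all }l\Big\},\qquad T(y)=\sum_{kl}q_lc_{kl}y_{kl},\qquad b_k(y)=\sum_l q_ly_{kl}.$$

The model is

$$\text{Minimize } T(y)+F(b(y))\quad\text{subject to } y\in Y, \tag{1}$$

where $F$ is any function of the throughput vector $b$, with $+\infty$ allowed. Both the one-stage and the two-stage models of [9] take this form after the location and supply variables are minimized out.

A **linear aggregation of size $N$** is a nonempty polyhedron $W=\{w\in\mathbb R^N: w\ge0,\ Aw=a\}$ together with an affine map $D$ such that $D(W)\subseteq Y$. Both may depend on the demands and unit costs, but not on $F$. The aggregated model is (1) with $y=Dw$, $w\in W$. Once its coefficients are computed, it needs at most $N$ equations for $W$ and makes no reference to individual customers.

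The aggregation has **error at most $\eta$** if

$$\text{for every }y\in Y\text{ there is }w\in W\text{ with } b(Dw)=b(y)\text{ and }T(Dw)\le T(y)+\eta. \tag{2}$$

Writing $v[\cdot]$ for optimal value, (2) holds exactly when

$$v[\text{original}]\le v[\text{aggregated}]\le v[\text{original}]+\eta\qquad\text{for every }F.$$

For necessity, take the functions $F$ that fix the throughputs. We measure error against

$$R=\max_Y T-\min_Y T=\sum_l q_lr_l,\qquad r_l=\max_kc_{kl}-\min_kc_{kl}.$$

Our aggregations have a simple form. In an **aggregation tree**, each node $v$ carries a nonempty set $Z_v$ of customers, called its zone. The root carries all customers. An internal node has one or more *branches*, and each branch partitions $Z_v$ into the zones of the children on that branch. A leaf $v$ has $K$ branches $(v,k)$, one per facility. There is a variable $w_e\ge0$ for each branch, and

$$\sum_{e\text{ a branch of }v}w_e=w_{e(v)}\quad\text{for all }v,\qquad\qquad y_{kl}=\sum_{\text{leaves }v:\ l\in Z_v}w_{(v,k)}. \tag{3}$$

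Here $e(v)$ is the branch leading to $v$, and $w_{e(\text{root})}$ means 1. Induction from the leaves shows that, for $l\in Z_v$, the leaves below $v$ contribute exactly $w_{e(v)}$ to $\sum_ky_{kl}$. Hence $y\in Y$. These constraints are the sequence form used in game theory [15].

Pro rata aggregation is the case in which the root has a single branch and its children are leaves. With several branches, the aggregated model itself chooses how a zone is subdivided.

Throughout, $0<\varepsilon\le1/20$ and $L=\ln(1/\varepsilon)$. The letter $C$ denotes absolute constants.

**Theorem 1 (Aggregation by Overlapping Zones).** *Every instance has an aggregation tree with error at most $\varepsilon R$ and size at most*

$$\varepsilon^{-1}\exp\big(C\sqrt{KL}\big). \tag{4}$$

*A randomized procedure finds one with probability at least $1/2$, in a number of operations polynomial in $n$ and (4).*

Let $N(K,\varepsilon)$ be the least $N$ such that every instance with $K$ facilities has a linear aggregation of size at most $N$ and error at most $\varepsilon R$.

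**Theorem 2 (Optimality).**

*(a) $N(K,\varepsilon)\ge 1/(4\varepsilon)-1$.*

*(b) If $L\ge20$ and $K\ge2001L$, then $N(K,\varepsilon)\ge\varepsilon^{-1}\exp(\sqrt{KL}/32)$.*

*(c) Uniformly for $K\ge2$ and $\varepsilon\le1/20$,*

$$\ln N(K,\varepsilon)=\Theta\big(L+\sqrt{KL}\big).$$

In particular, $N(K,\varepsilon)=\varepsilon^{-1-o(1)}$ for each fixed $K$. For comparison, a standard rate-distortion argument shows what partitions can achieve, however they are chosen.

**Proposition (Disjoint Zones).** *For every $K$ and $\varepsilon$ there is an instance in which any pro rata aggregation with error at most $\varepsilon R$ has at least $(52\varepsilon)^{-(K-1)/2}$ zones.*

The construction for Theorem 1 is given in Sec. 4. The proofs are in the appendices.

## 2. A Numerical Illustration

A firm has a plant, ten candidate warehouse sites, and 1,024 customers of unit demand. The plant serves any customer at cost 2. Each site serves a customer at cost 1 ("near") or 3 ("far"), and there is one customer for each of the $2^{10}$ patterns. The full model has 11,264 assignment variables. To keep the example small, suppose that at most one site may be used alongside the plant. Theorem 1 needs no such supposition.

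Consider any partition into 32 zones, which gives 352 variables. If site $k$ is open and uncapacitated, the true transportation cost is 1,536. Each zone incurs an extra cost equal to the smaller of its numbers of near and far customers. Call the total extra cost $1024\,\delta_k$. The zone carries at most five bits about the ten independent coordinates of a random customer, so Fano's inequality gives

$$\sum_{k=1}^{10}\big(1-h_2(\delta_k)\big)\le5,$$

where $h_2$ is the binary entropy. Thus $\delta_k>0.11$ for some site, and the error for that site exceeds 7%.

Now take a tree whose root has ten branches. Branch $k$ splits all customers into those near and those far from site $k$. There are 20 overlapping zones and $10+20\times11=230$ variables. If site $k$ is used, the model can put all weight on branch $k$. Customers in the same zone then have identical costs to both facilities in use, so the error is zero whatever the capacities.

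The saving arises because a partition must record every distinction that *could* matter, while a tree can first ask which distinctions do matter.

## 3. Extension to Metric Costs

Suppose that facilities and customers lie in a metric space and that $c_{kl}$ is the distance between them. An aggregation has **ratio $\gamma\ge1$** if (2) holds with $\gamma T(y)$ in place of $T(y)+\eta$. It then satisfies $v[\text{aggregated}]\le\gamma\, v[\text{original}]$ for every $F\ge0$.

**Theorem 3 (Metric Costs).**

*(a) Every metric instance has a pro rata aggregation with at most $K$ zones and ratio 3.*

*(b) Every metric instance has an aggregation tree with ratio $1+\varepsilon$ and size at most $\varepsilon^{-1}\exp(C\sqrt{KL})$.*

*(c) For each $\eta\in(0,2)$ there is $c_\eta>0$ such that, for all large $K$, some metric instance requires $N\ge\exp(c_\eta\sqrt K)$ of every linear aggregation with ratio $3-\eta$. Even if $W$ may be an arbitrary subset of $\mathbb R^N$, with $D$ still affine, it requires $N\ge\exp(c_\eta K^{1/4})$.*

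Part (a) is the familiar argument for consolidating customers at their nearest facility. Part (c) shows that no polynomial number of variables improves its worst-case factor, even with integer or nonlinear constraints. The proof of (c), in Appendix B, uses only uncapacitated models with a prescribed set of open facilities.

*Proof of (a) and (b).* Group the customers by nearest facility, and let $\delta_l$ be the distance from $l$ to that facility. Then $\sum_lq_l\delta_l\le T(y)$ for every $y$. In the group of facility $j$,

$$|c_{kl}-\operatorname{dist}(k,j)|\le\delta_l .$$

For (a), average $y$ over each group in proportion to demand, as in [9]. This preserves the group's throughputs, and hence its cost measured with $\operatorname{dist}(k,j)$. The true cost rises by at most $2\sum_l q_l\delta_l\le 2T(y)$.

For (b), apply Theorem 1 with $\varepsilon/2$ to each group, using the costs $c_{kl}-\operatorname{dist}(k,j)$. For these costs $r_l\le2\delta_l$. Since the group's throughputs are preserved, the subtracted terms do not affect the error. Join the trees under one branch of a new root. The total error is at most $\varepsilon\sum_lq_l\delta_l$, and the extra factor $K$ in the size is absorbed into $C$. ∎

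## 4. Designing Aggregations by Sampling

By duality (Lemma 1 below), it is enough to serve almost all customers optimally under every vector $u\in\mathbb R^K$ of facility prices. Say that $k$ is **better** than $j$ for customer $l$ if

$$c_{kl}-c_{jl}<u_j-u_k .$$

If $R=0$, a single zone has no error. Otherwise give customer $l$ the probability

$$\pi_l=\frac{q_lr_l}{2R}+\frac1{2n}.$$

We describe a procedure that finds a cheapest facility for a customer $l$ at prices $u$. It maintains an incumbent facility $j$ and a zone $Z\ni l$, initially the set of all customers. Each **step** asks one yes/no question about $u$. It may then split $Z$ in two, in which case $Z$ is replaced by the part containing $l$.

**Scan$(S)$**, for a list $S$ of $m$ facilities.

*Case $m=1$, $S=(k)$.* Put $g_{l'}=c_{kl'}-c_{jl'}$. Choose a median $\theta$ of $g$ on $Z$, so that each of $\{g<\theta\}$ and $\{g>\theta\}$ has at most half the $\pi$-weight of $Z$. Ask whether $u_j-u_k\le\theta$.

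- If yes, split $Z$ into $\{g\ge\theta\}$ and $\{g<\theta\}$. In the first part, return with incumbent $j$.
- If no, split $Z$ into $\{g\le\theta\}$ and $\{g>\theta\}$. In the first part, return with incumbent $k$.
- In either second part, perform the step again on the smaller zone. A step with this outcome is a **repeat**. All other steps, in either case, are **ordinary**.

*Case $m\ge2$.* Draw $4m$ independent customers from $\pi$ conditioned on $Z$. For $k\in S$, let $\theta_k$ be the least value of $c_{kl'}-c_{jl'}$ in the sample. Ask whether $u_j-u_k\le\theta_k$ for all $k\in S$.

- If yes, split $Z$ into the customers $l'$ with $c_{kl'}-c_{jl'}\ge\theta_k$ for all $k\in S$, and the others. In the first part, return with incumbent $j$.
- If no, or if $l$ is among the others, Scan the first $\lceil m/2\rceil$ members of $S$ and then Scan the rest.

By induction, Scan$(S)$ has the same effect on the incumbent as going through $S$ in order and switching whenever a better facility appears.

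**The full procedure.** Put the facilities in uniformly random order and make the first one the incumbent. Cut positions $2,\dots,K$ into consecutive blocks. A block starting at position $i$ has length $\lceil\sqrt{i/L}\,\rceil$, except that the last may be shorter. Scan the blocks in turn.

**The tree.** The nodes are the possible histories of the procedure, with samples drawn independently at each node. The branches of a node are the two answers, and the children are the nonempty parts of the zone. This tree depends on neither $u$ nor $l$. A history becomes a leaf when the procedure has finished, or has made $V_0$ ordinary steps, or has made $B$ repeats, where

$$V_0=\min\big\{2K,\ \lfloor2400\sqrt{KL}\rfloor\big\},\qquad B=\Big\lceil\frac{L+20000\sqrt{KL}}{\ln2}\Big\rceil. \tag{5}$$

Finally, a number of independent trees, polynomial in $K$ and $L$, are attached to a new root with one branch for each.

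Two ingredients are borrowed. The envelope of a small sample is used as in Clarkson's sampling method [6], and testing candidates in random order before examining them follows Chan [5]. The central new estimate is Lemma 2. It says that a whole block can be dismissed in a bounded expected number of ordinary steps unless the block has a substantial chance of containing an improvement.

The constants have not been optimized, and no computational advantage is claimed at practical sizes. We also leave open the exact number of variables needed when $W$ is an arbitrary set. For fixed small error, its logarithm lies between orders $K^{1/4}$ and $K^{1/2}$.

## References

1. Babai, L., P. Frankl and J. Simon, "Complexity Classes in Communication Complexity Theory," *Proc. 27th FOCS*, 1986, 337–347.
2. Bonnet-Weill, E., V. Ehrlacher and L. Nenna, "A Reduced-Order Model for Parametrized Optimal Transport Problems," arXiv:2604.09325, 2026.
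3. Borell, C., "Positivity Improving Operators and Hypercontractivity," *Mathematische Zeitschrift*, 180 (1982), 225–234.
4. Bottesch, R., D. Gavinsky and H. Klauck, "Correlation in Hard Distributions in Communication Complexity," arXiv:1508.05189, 2015.
5. Chan, T.M., "Geometric Applications of a Randomized Optimization Technique," *Discrete & Computational Geometry*, 22 (1999), 547–567.
6. Clarkson, K.L., "Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small," *Journal of the ACM*, 42 (1995), 488–499.
7. Faenza, Y., S. Fiorini, R. Grappe and H.R. Tiwary, "Extended Formulations, Nonnegative Factorizations, and Randomized Communication Protocols," *Mathematical Programming*, 153 (2015), 75–94.
8. Francis, R.L., T.J. Lowe, M.B. Rayco and A. Tamir, "Aggregation Error for Location Models: Survey and Analysis," *Annals of Operations Research*, 167 (2009), 171–208.
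9. Geoffrion, A.M., "Customer Aggregation in Distribution Modeling," Working Paper 259, Western Management Science Institute, UCLA, 1976.
10. Haussler, D. and E. Welzl, "ε-Nets and Simplex Range Queries," *Discrete & Computational Geometry*, 2 (1987), 127–151.
11. Hunter, Z., A. Milojević, B. Sudakov and I. Tomon, "Communication Complexity of Disjointness under Product Distributions," arXiv:2603.19490, 2026.
12. Mossel, E., K. Oleszkiewicz and A. Sen, "On Reverse Hypercontractivity," *Geometric and Functional Analysis*, 23 (2013), 1062–1097.
13. Prabhu, M., C. Schwiegelshohn, S. Shyam and E. Waingarten, "Coresets for Capacitated Clustering via Dual Concentration," arXiv:2611.09600, 2026.
14. Razborov, A.A., "Quantum Communication Complexity of Symmetric Predicates," *Izvestiya: Mathematics*, 67 (2003), 145–159.
15. von Stengel, B., "Efficient Computation of Behavior Strategies," *Games and Economic Behavior*, 14 (1996), 220–246.
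16. Yannakakis, M., "Expressing Combinatorial Optimization Problems by Linear Programs," *Journal of Computer and System Sciences*, 43 (1991), 441–466.
17. Zipkin, P.H., "Bounds for Aggregating Nodes in Network Problems," *Mathematical Programming*, 19 (1980), 155–177.
18. Zipkin, P.H., "Bounds on the Effect of Aggregating Variables in Linear Programs," *Operations Research*, 28 (1980), 403–418.

## Appendix A: Proof of Theorem 1

The **regret** of a plan $y$ at prices $u$ is

$$\sum_{kl}q_l\Big(c_{kl}+u_k-\min_j(c_{jl}+u_j)\Big)y_{kl}.$$

It is the amount by which $T(y)+u\cdot b(y)$ exceeds its minimum over $Y$.

**Lemma 1 (Prices).** *A linear aggregation has error at most $\eta$ if and only if, for every $u$, some plan in $D(W)$ has regret at most $\eta$.*

*Proof.* For necessity, apply (2) to a plan of regret zero. For sufficiency, fix $y\in Y$. Since $D(W)$ is a nonempty polytope, linear programming duality gives

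$$\min\{T(y'):y'\in D(W),\ b(y')=b(y)\}=\sup_u\ \min_{y'\in D(W)}\big[T(y')+u\cdot(b(y')-b(y))\big],$$

where an empty minimum is $+\infty$. By hypothesis, each inner minimum is at most $T(y)+\eta$. ∎

For the next three lemmas, fix $u$ and draw $l$ from $\pi$, independently of the order and the samples. The *history* consists of the order, the samples drawn so far, and the outcomes of the steps so far. It depends on $l$ only through the fact that $l$ lies in the current zone $Z$. Therefore:

> Conditional on the history, $l$ has distribution $\pi$ conditioned on $Z$.

Lemmas 2 and 3 concern the procedure without the cutoffs (5). It terminates, because each repeat shrinks the zone. Each call of Scan has exactly one ordinary step of its own. A call on $m$ facilities thus makes at most $2m-1$ ordinary steps, counting its subcalls.

**Lemma 2 (Dismissing a Block).** *Condition on the history at the start of a call Scan$(S)$ with $|S|=m$. Let $V$ be the number of ordinary steps in the call and its subcalls. Let $I$ be the event that some member of $S$ is better for $l$ than the incumbent $j$, and let $f=\Pr(I)$. Then*

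$$\mathbb E[V\mathbf 1_{I^c}]\le2+48mf .$$

*Proof.* For $m=1$ we have $V=1$. Let $m\ge2$, and let $G$ be the event that the subcalls are made.

The answer is "no" only if some sampled customer has a better facility in $S$. This has probability at most $4mf$. For each $k$, the event $c_{kl}-c_{jl}<\theta_k$ says that $l$ gives the strict minimum of $4m+1$ independent, identically distributed values. This has probability at most $1/(4m+1)$. Hence

$$\Pr(G)\le4mf+\tfrac14 .$$

Let $I_1$ be the event that the first half of $S$ contains a facility better than $j$, and let $I_2=I\setminus I_1$. Let $V_1,V_2$ count the ordinary steps in the two subcalls. Then

$$V\mathbf 1_{I^c}\le1+\mathbf 1_GV_1\mathbf 1_{I_1^c}+\mathbf 1_{G\cap I_1^c}V_2\mathbf 1_{I_2^c}.$$

The event $G$ is determined by the history before the first subcall. The event $G\cap I_1^c$ is determined before the second, and on it the incumbent is still $j$. Each half has at most $\lceil m/2\rceil\le2m/3$ members. Apply the induction hypothesis at the start of each subcall and average:

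$$\mathbb E[V\mathbf 1_{I^c}]\le1+4\Pr(G)+32m\big(\Pr(I_1)+\Pr(I_2)\big)\le2+48mf.\qquad∎$$

**Lemma 3 (Ordinary Steps).** *The full procedure makes more than $V_0$ ordinary steps with probability at most $2e^{-L}$.*

*Proof.* There are never more than $2K$ ordinary steps, which settles the case $L\ge K$. Assume $L<K$. Every block then has length at most $m_*=2\sqrt{K/L}$.

A block other than the last, starting at $i$, has length $s$ with $\sqrt{i/L}\le s\le i$. Thus

$$\sqrt{i+s}-\sqrt i\ge \frac{s}{3\sqrt i}\ge\frac1{3\sqrt L},$$

and the number $J$ of blocks is at most $3\sqrt{KL}$.

For block $h$, let $m_h,V_h,I_h,f_h$ be as in Lemma 2. Put $X_h=V_h$ on $I_h^c$ and $X_h=-192m_h$ on $I_h$. Then

$$V_h\le X_h+194\,m_h\mathbf 1_{I_h}. \tag{A1}$$

We bound the sums of the two terms separately.

Let $\lambda=1/(192m_*)$, so that $|\lambda X_h|\le1$. Use $e^x\le1+2x$ on $[0,1]$ and $e^x\le1+x/2$ on $[-1,0]$. Conditional on the history before block $h$, Lemma 2 gives

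$$\mathbb E\,e^{\lambda X_h}\le1+2\lambda(2+48m_hf_h)-96\lambda m_hf_h=1+4\lambda .$$

So $\mathbb E\exp(\lambda\sum_h X_h)\le e^{4\lambda J}$. Except with probability $e^{-L}$,

$$\sum_hX_h\le4J+L/\lambda\le396\sqrt{KL}. \tag{A2}$$

Next condition on $l$, and rank the facilities by $c_{kl}+u_k$, breaking ties by index. Let $\xi_i$ indicate that position $i$ of the random order holds the best of the first $i$ facilities. The relative ranks in a uniform random permutation are independent and uniform, so the $\xi_i$ are independent with means $1/i$.

Let $m(i)$ be the length of the block containing position $i\ge2$. Then $m(i)\le 1+\sqrt{i/L}\le2\sqrt i$, and $\sum_hm_h\mathbf 1_{I_h}\le\sum_im(i)\xi_i$. Moreover,

$$\mathbb E\exp\Big(\frac1{m_*}\sum_im(i)\xi_i\Big)\le\prod_i\Big(1+\frac{2m(i)}{i\,m_*}\Big)\le\exp\big(8\sqrt K/m_*\big).$$

Except with probability $e^{-L}$, therefore,

$$\sum_hm_h\mathbf 1_{I_h}\le8\sqrt K+m_*L\le10\sqrt{KL}. \tag{A3}$$

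Together, (A1)–(A3) give $\sum_hV_h\le2336\sqrt{KL}$. ∎

**Lemma 4 (One Tree).** *Each tree has at most $H=\varepsilon^{-1}\exp(C\sqrt{KL})$ nodes. The probability that $l$ reaches a leaf before the procedure has finished is at most $3\varepsilon$.*

*Proof.* From (5), $B\le2L+40000\sqrt{KL}$. Using both bounds on $V_0$,

$$V_0B\le(4+2400\cdot40000)KL\le10^8KL.$$

Hence

$$\binom{V_0+B}{B}=\sum_i\binom{V_0}{i}\binom Bi\le\sum_i\frac{(V_0B)^i}{(i!)^2}\le e^{2\sqrt{V_0B}}\le e^{20000\sqrt{KL}}. \tag{A4}$$

Given the order and the samples, a node is specified by the outcomes of its steps. A step has at most three ordinary outcomes and at most two repeat outcomes. The number of nodes is therefore at most

$$\sum_{i\le V_0}\sum_{t\le B}\binom{i+t}{t}3^i2^t\le3\binom{V_0+B}{B}3^{V_0}2^B\le e^{L+C\sqrt{KL}}.$$

If $l$ reaches an unfinished leaf, then either the procedure without cutoffs makes more than $V_0$ ordinary steps, or at least $B$ of its first $V_0+B$ steps are repeats. By Lemma 3, the first event has probability at most $2e^{-L}$. By the choice of the median, each step is a repeat with conditional probability at most $1/2$. The second event thus has probability at most $\binom{V_0+B}{B}2^{-B}$, which is at most $e^{-L}$ by (5) and (A4). ∎

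*Proof of Theorem 1.* Call a tree *good for $u$* if the customers reaching unfinished leaves at prices $u$ have $\pi$-weight at most $6\varepsilon$. By Lemma 4 and Markov's inequality, a random tree is good for any given $u$ with probability at least $1/2$.

We use the following case of the ε-net theorem [10]. If a family of events in a finite probability space has VC dimension at most $d$, where $d\ge2$, then with probability at least $1/2$ a sample of $O(d\log d)$ independent points meets every event in the family that has probability at least $1/2$.

Apply it to the events "the tree is good for $u$," for $u\in\mathbb R^K$. In any $d$ trees, each difference $u_j-u_k$ is compared with at most $dH$ thresholds. As $u$ varies, the answers form at most $(dH+1)^{K^2}$ patterns, and they determine which of these trees are good. A shattered set of $d$ trees must therefore satisfy $2^d\le(dH+1)^{K^2}$, so $d=O(K^2\log(KH))$.

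It follows that, with probability at least $1/2$, a collection of $M$ independent trees contains a good tree for every $u$, where $M$ is polynomial in $K$ and $L$. The combined tree has size at most $M(1+KH)$, which is of the form (4).

Given $u$, select one branch at each node as follows:

- At the root, select a good tree.
- At each question, select the true answer.
- At a finished leaf, select the incumbent.
- At an unfinished leaf, select a facility of least price $u_k$.

Set $w_e=1$ on the selected branches that are reached from the root, and $w_e=0$ elsewhere. This solves (3). A customer at a finished leaf contributes no regret. Any other customer contributes at most $q_lr_l\le2R\pi_l$. The total regret is at most $12\varepsilon R$.

Lemma 1 now bounds the error by $12\varepsilon R$. Replacing $\varepsilon$ by $\varepsilon/12$ changes only the constant in (4). Each node is built in a number of operations polynomial in $n$ and $K$. ∎

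## Appendix B: Proofs of the Lower Bounds

The first lemma is Yannakakis's factorization argument [16]. See [7] for its general connection with randomized protocols.

**Lemma 5 (Factorization).** *Let $(W,D)$ be a linear aggregation of size $N$. Fix $k$ and finitely many points $w(s)\in W$. Then $M(l,s)=(Dw(s))_{kl}$ is a sum of $N+1$ products $f_i(l)g_i(s)$ with $0\le f_i,g_i\le1$. If $W$ is an arbitrary subset of $\mathbb R^N$, the matrix $M$ still has rank at most $N+1$.*

*Proof.* By Farkas' lemma, the nonnegative affine function $(Dw)_{kl}$ agrees on $W$ with $f_0(l)+\sum_if_i(l)w_i$ for some nonnegative coefficients. Substitute $w=w(s)$. Each product is at most $M\le1$ everywhere, so its factors can be rescaled into $[0,1]$. The rank assertion follows from $D$ being affine. ∎

Fix $p\in(0,1)$. Let $\mathbb E_\rho$ denote expectation over pairs $x,s\in\{0,1\}^m$ with independent coordinate pairs, generated as follows. The bit $x_i$ equals 1 with probability $p$. The bit $s_i$ equals $x_i$ with probability $\rho$, and otherwise is an independent copy of it. Under $\mathbb E_0$, $x$ and $s$ are independent. The density of the $\rho$-distribution with respect to the independent one is

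$$\prod_i\big(1+\rho\,\phi(x_i)\phi(s_i)\big),\qquad\phi(z)=\frac{z-p}{\sqrt{p(1-p)}}. \tag{B1}$$

The next lemma rests on a reverse hypercontractive inequality of the kind introduced by Borell [3] and made independent of $p$ in [12]. We prove the form needed, in which the loss in the exponent is linear in $\rho$.

**Lemma 6 (Small Correlations).** *Let $0\le\rho\le1/4$. If $M(x,s)$ is a sum of $r$ products $f_i(x)g_i(s)$ with $0\le f_i,g_i\le1$, then*

$$\mathbb E_\rho M\ge(\mathbb E_0M)^{1+4\rho}\,r^{-4\rho}.$$

*Proof.* Put $\nu=1/(1+4\rho)\in[1/2,1]$ and $\|f\|=(\mathbb Ef^\nu)^{1/\nu}$. We claim that, for nonnegative $f,g$,

$$\mathbb E_\rho[f(x)g(s)]\ge\|f\|\,\|g\|. \tag{B2}$$

First let $m=1$. We may assume $\mathbb Ef=\mathbb Eg=1$. Put $\alpha=\mathbb E\sqrt f$, $\beta=\mathbb E\sqrt g$ and $\Delta=2-\alpha-\beta\ge0$. Hölder's inequality gives $\mathbb Ef^\nu\le\alpha^{2-2\nu}$, and likewise for $g$. Thus

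$$\|f\|\,\|g\|\le(\alpha\beta)^{8\rho}\le e^{-8\rho\Delta}.$$

Evaluating $f$ and $g$ at the same random point, and using $fg\ge2\sqrt{fg}-1$,

$$1-\mathbb E[fg]\le\mathbb E(\sqrt f-\sqrt g)^2\le2\,\mathbb E(\sqrt f-1)^2+2\,\mathbb E(\sqrt g-1)^2=4\Delta .$$

The left side of (B2) equals $1-\rho(1-\mathbb E[fg])$, so it is at least $1-\rho\min\{1,4\Delta\}$. Since $1-z\ge e^{-2z}$ on $[0,1/4]$, this is at least $e^{-8\rho\Delta}$. This proves (B2) for $m=1$.

For larger $m$, condition on $(x_m,s_m)$ and apply the induction hypothesis to the other coordinates. Then apply the case $m=1$ to the functions $\|f(\cdot,x_m)\|$ and $\|g(\cdot,s_m)\|$.

For $0\le f\le1$ we have $\|f\|\ge(\mathbb Ef)^{1+4\rho}$. Hence $\mathbb E_\rho M\ge\sum_i(\mathbb Ef_i\,\mathbb Eg_i)^{1+4\rho}$, and convexity completes the proof. ∎

We identify binary vectors with sets.

### Proof of Theorem 2(a)

Let $n=\lceil1/(4\varepsilon)\rceil-1$. Customer $l=1,\dots,n$ has demand $4^{-l}$, cost 0 at facility 1, and cost $4^l$ at every other facility. Then $R=n$.

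For $s=0,\dots,n$, give facility 1 the price $2\cdot4^s$ and all others the price 0. The regret of a plan $y$ is at least

$$\tfrac12\sum_l\big|y_{1l}-\mathbf 1_{l>s}\big|.$$

By Lemma 1, an aggregation with error at most $\varepsilon R$ contains a plan whose first row $z_s=(y_{1l})_l$ is within $2\varepsilon n$ of $(\mathbf 1_{l>s})_l$ in the $\ell_1$ norm. Thus $z_{s-1}-z_s$ is within $4\varepsilon n<1$ of the $s$th unit vector. By diagonal dominance these $n$ differences are linearly independent. They lie in the image of a linear map on $\mathbb R^N$, so $N\ge n$. ∎

### Proof of Theorem 2(b)

Put $m=K-1$, $t=L/5\ge4$ and $p=\sqrt{t/m}\le1/100$. There is one customer for each $x\in\{0,1\}^m$, with demand $p^{|x|}(1-p)^{m-|x|}$. Its cost is $1/2$ at facility 0 and $1-x_k$ at facility $k=1,\dots,m$. Then $R\le1$.

For $s\in\{0,1\}^m$ use the prices $u_0=0$ and $u_k=1-s_k$. Given an aggregation with error at most $\varepsilon R$, Lemma 1 supplies a plan $y(s)\in D(W)$ of regret at most $\varepsilon$. Put $M(x,s)=y_{0x}(s)$, and let $Q(x,s)$ indicate that $x\cap s=\emptyset$.

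Including its price, facility $k\ge1$ costs 0 if $k\in x\cap s$ and at least 1 otherwise. The regret per unit of demand is therefore at least $\frac12|M-Q|$. Consequently

$$\mathbb E_0|M-Q|\le2\varepsilon=2e^{-5t},$$

and

$$\mathbb E_0M\ge(1-p^2)^m-2e^{-5t}\ge e^{-1.01t}-2e^{-5t}\ge e^{-1.1t}.$$

Now take $\rho=p$. Each coordinate lies in $x\cap s$ with probability $p^2(2-p)$, so $\mathbb E_\rho Q\le e^{-1.99t}$. The density (B1) has second moment $(1+\rho^2)^m\le e^t$. Since $|M-Q|\le1$, the Cauchy–Schwarz inequality gives

$$\mathbb E_\rho M\le e^{-1.99t}+\sqrt{e^t\cdot2e^{-5t}}\le3e^{-1.99t}.$$

Lemmas 5 and 6 now imply

$$(N+1)^{4p}\ge\frac{e^{-1.15t}}{3e^{-1.99t}}\ge e^{t/2},\qquad\text{so}\qquad\ln(N+1)\ge\frac{\sqrt{tm}}8\ge\frac{\sqrt{KL}}{18}.$$

The hypotheses give $L\le\sqrt{KL}/44$ and $\sqrt{KL}\ge880$. Hence $\sqrt{KL}/18\ge L+\sqrt{KL}/32+\ln2$, and the assertion follows. ∎

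### Proof of Theorem 3(c)

Put $t=\ln(12/\eta)$, $\kappa=\eta/(4t)$ and $p=\sqrt{t/K}$. There is one customer for each $x\in\{0,1\}^K$, with demand $p^{|x|}(1-p)^{K-|x|}$ and distance $3-2x_k$ to facility $k$. Distinct facilities are at distance 2, as are distinct customers. This is a metric.

For nonempty $s$, assign each customer to a nearest facility in $s$. The cost is $1+2\delta(s)$, where $\delta(s)=\Pr_x(x\cap s=\emptyset)$. An aggregation with ratio $3-\eta$ contains a plan $y(s)$ that uses only facilities in $s$ and costs at most $3-\eta+6\delta(s)$. The cost of that plan equals $3-2\,\mathbb E_x\sigma(x,s)$, where

$$\sigma(x,s)=\sum_kx_ks_k\,y_{kx}(s)\in[0,1].$$

Thus $\mathbb E_x\sigma(x,s)\ge\eta/2-3\delta(s)$. This also holds for $s=\emptyset$, with any plan $y(\emptyset)\in D(W)$. Averaging over $s$ gives

$$\mathbb E_0\sigma\ge\eta/2-3e^{-t}=\eta/4 .$$

Let $M_k$ be $y_{kx}(s)$ restricted to $x_k=s_k=1$, regarded as a function of the other coordinates. Put $h(\rho)=K^{-1}\sum_k\mathbb E_\rho M_k$. Then $0\le h\le1$ on $[0,1]$, and

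$$\mathbb E_\rho\sigma=K\big(\rho p+(1-\rho)p^2\big)h(\rho).$$

Let $\rho_*=2/(\kappa\sqrt{tK})$, which is at most $1/4$ for large $K$. From $\mathbb E_0\sigma\ge\eta/4$ and $\mathbb E_{\rho_*}\sigma\le1$ we obtain

$$h(0)\ge\kappa,\qquad h(\rho_*)\le\kappa/2. \tag{B3}$$

*Linear aggregations.* Lemmas 5 and 6 and convexity give $h(\rho_*)\ge\kappa^{1+4\rho_*}(N+1)^{-4\rho_*}$. With (B3), this yields

$$N+1\ge\kappa\,2^{\kappa\sqrt{tK}/8}.$$

*Arbitrary $W$.* We follow Razborov's polynomial method [14], which gives the analogous exponent $1/4$ for quantum protocols in [4].

The products $\chi_S(x)=\prod_{i\in S}\phi(x_i)$ form an orthonormal basis. The matrix with entries $\mathbb E_0[M_k\,\chi_S(x)\chi_{S'}(s)]$ has rank at most $N+1$ by Lemma 5, and Frobenius norm at most 1. The sum of the absolute values of its diagonal entries is bounded by its trace norm, and hence by $\sqrt{N+1}$. By (B1), $h$ is therefore a polynomial in $\rho$ whose coefficients have absolute sum at most $\sqrt{N+1}$.

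Let $P$ be its truncation to degree $d=\lceil\log_2(8\sqrt{N+1}/\kappa)\rceil$. On $[0,1/2]$ we have $|P-h|\le\kappa/8$, and so $|P|\le2$. Markov's inequality for polynomials states that $|P'|\le(2d^2/\ell)\max|P|$ on an interval of length $\ell$. Here it gives $|P'|\le8d^2$. By (B3),

$$\kappa/4\le P(0)-P(\rho_*)\le8d^2\rho_* .$$

Hence $d\ge(\kappa/8)(tK)^{1/4}$, which gives $N\ge\exp(c_\eta K^{1/4})$ for large $K$. ∎

### Proof of Theorem 2(c)

The upper bound is Theorem 1. For any fixed constant $C$, part (a) gives the lower bound when $K\le CL$. For $K>CL$ with $C$ large, part (b) covers $L\ge20$.

If $K>CL$ and $L<20$, use the instance of Theorem 3(c) with $\eta=1$. There $R\le2$ and $T\ge1$, so error $\varepsilon R$ implies ratio 2. Thus $\ln N=\Omega(\sqrt K)$, as required. ∎

### Proof of the Proposition

Facility 0 has cost 0. The costs $(c_1,\dots,c_{K-1})$ at the other facilities are uniformly distributed over the cell centers of a grid of mesh $1/g$ in $[0,1]^{K-1}$, where $1/(12g^2)\le\varepsilon$. Total demand is 1, so $R\le1$. Suppose a partition into $H$ zones has error at most $\varepsilon R$, and let $\bar c$ be the mean cost vector of a random customer's zone.

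Use the price $\tau\in[0,1]$ at facility 0, the price 0 at facility $k$, and the price 2 elsewhere. Lemma 1 gives

$$\mathbb E\min(\tau,\bar c_k)-\mathbb E\min(\tau,c_k)\le\varepsilon .$$

Integrating over $\tau$ yields $\mathbb E(c_k-\bar c_k)^2\le2\varepsilon$.

Let $\tilde c$ be uniform in the grid cell of $c$. Then $\tilde c$ is uniform on the cube, and $\mathbb E(\tilde c_k-\bar c_k)^2\le3\varepsilon$ for each $k$. Its differential entropy is 0, and conditioning on the zone lowers this by at most $\ln H$. The Gaussian maximum-entropy bound gives

$$-\ln H\le\frac{K-1}{2}\ln(6\pi e\,\varepsilon).$$

Since $6\pi e<52$, the Proposition follows. ∎
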